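# Trading Arms for Samples in PAC Binary Search for Outer Loop Link Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer Loop Link Adaptation (OLLA) looks for the rate offset at which the packet success probability crosses a target. Saishankar and Kalyani treat the offsets as ordered Bernoulli arms. With $2^k-1$ offsets and failure probability $\delta$, their search tries $k$ distinct arms and makes $O(k\ln(k/\delta))$ pulls. We determine how many pulls can be saved by trying $s$ more arms. For a fixed target and tolerance, $\delta\le1/4$ and $0\le s\le k$, the optimal number of pulls has order $k\ln(2+\frac{k}{s+1})+\frac{k}{s+1}\ln\frac1\delta$. Their search is therefore order optimal for its number of arms, and the usual rate $O(k+\ln\frac1\delta)$ of noisy binary search requires $\Omega(k)$ spare arms. When $s\to\infty$, $s/k\to0$ and $\delta\to0$, we also find the leading constants. For an explicit constant $H$, the optimal expected cost is asymptotic to $Hk$ times the *maximum* of $\frac12\ln\frac ks$ and $\frac1s\ln\frac1\delta$. The optimal fixed budget is asymptotic to $Hk$ times their *sum*.

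## I. Introduction

A base station chooses a transmission rate from the channel quality that a user reports. The report can be biased or stale, so OLLA adds an offset and tunes it from ACK/NACK feedback. Larger offsets give lower success probabilities, and the aim is to find where that probability crosses a target $\beta$, up to a tolerance $\epsilon$.

The work in [1] models the offsets as the arms of a Multi-Armed Bandit (MAB) and asks for a Probably Approximately Correct (PAC) answer. Its PAC Binary Search (PBS) bisects $2^k-1$ arms, so it tries only $k$ of them. For fixed $\beta$ and $\epsilon$ it pulls each of these $\Theta(\ln k+\ell)$ times, where $\ell=\ln(1/\delta)$.

If only pulls are counted, PBS is known to be improvable. The work in [2] removes the factor $\ln k$ by a walk that backtracks on the search tree. The work in [3] removes it for arbitrary ordered probabilities, and [4] treats the related thresholding bandit. The work in [5] uses $O(k+\ell)$ pulls, with the optimal constant on $k$. For symmetric noise of known size, sharp expected costs are given in [6], [7].

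These improvements recover from wrong turns, and wrong turns use up arms. A new arm can be a cost in itself: another operating point exposed to live traffic or, in other uses of the same search, another software build to prepare. The work in [8] repeats queries to keep the set of queried positions small, but does so only as a tool. The work in [9] counts the extra questions forced by adversarial lies, charging a repeated question as much as a new one. We know of no earlier result that separates arms from pulls near the minimum of $k$ arms.

We allow $k+s$ distinct arms. Let $N_{\rm avg}$ be the optimal expected number of pulls on the worst channel, and $N_{\max}$ the optimal fixed budget. Put $p=\beta+\epsilon$ and $q=\beta-\epsilon$. Let $d$ be the Bernoulli Kullback–Leibler divergence in nats, and set
$$H=\frac1{d(p,q)}+\frac1{d(q,p)}.$$
Our contributions are the following.

- **The order of the trade-off.** For $k\ge1$, $0\le s\le k$ and $\delta\le\frac14$, with universal constants $c,C>0$,
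$$cH\,\Psi\le N_{\rm avg}\le N_{\max}\le C\epsilon^{-2}\Psi,\qquad \Psi=k\ln\Big(2+\frac k{s+1}\Big)+\frac{k\ell}{s+1}.\tag{1}$$
Here $H$ has order $\epsilon^{-2}$ when $p$ and $q$ stay away from $0$ and $1$.

- **Sharp constants.** For fixed $p,q$, as $s\to\infty$, $s/k\to0$ and $\delta\to0$,
$$N_{\rm avg}\sim Hk\max\Big\{\frac12\ln\frac ks,\ \frac\ell s\Big\},\qquad N_{\max}\sim Hk\Big(\frac12\ln\frac ks+\frac\ell s\Big).\tag{2}$$

- **No spare arms.** For fixed $p,q$ and $s=0$, as $k\to\infty$ and $\delta\to0$,
$$(1-o(1))\frac H2\,k\ln\frac k\delta\le N_{\rm avg}\le N_{\max}\le\frac{(1+o(1))\,k\ln(k/\delta)}{\min\{d(p,q),d(q,p)\}}.\tag{3}$$

The two terms in (2) reflect two ways to run out of arms: many short detours, or one long detour. When cost is averaged, the same pulls can guard against both, because rare runs may use an expensive fallback. A fixed budget has to pay for both.

### A. Brief Outline

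Sections II and III give the model and the search problem. Section IV gives the algorithms, and Section V gives lower bounds for all algorithms. Section VI assembles (1)–(3) and compares them with PBS.

## II. System Model

We number the offsets $1,\dots,K$, with $K=2^k-1$. A pull of arm $j$ gives an ACK with probability $\beta_j$, independently of the past. A *channel* is any vector
$$1\ge\beta_1\ge\dots\ge\beta_K\ge0.$$
We add dummy arms, with mean $1$ for $j\le0$ and mean $0$ for $j>K$. They are simulated at no cost. Padding with dummy arms handles other values of $K$, and changes $k$ and $s$ by at most one.

Assume $0<q<p<1$. Following [3], an answer $i\in\{0,\dots,K\}$ is *correct* if
$$\beta_i>q\quad\text{and}\quad\beta_{i+1}<p.$$
It names an adjacent pair of offsets $i,i+1$, as the switching phase of [1] requires. Any arm with mean in $(q,p)$ is a correct answer. If such an arm exists, then by monotonicity every correct pair contains one. Section VI treats the version that asks for a single arm.

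## III. Offset Search as an MAB with a Limit on the Arms Tried

An algorithm may be adaptive and randomized, and may revisit arms freely. It is *admissible* if it never pulls more than $k+s$ distinct arms and is correct with probability at least $1-\delta$ on every channel. Let $T$ be its number of pulls.

Over admissible algorithms, $N_{\rm avg}(k,s,\delta)$ is the infimum of $\sup\mathbb E\,T$, the supremum being over channels. Likewise $N_{\max}(k,s,\delta)$ is the least bound on $T$ that holds on every run.

PBS, run for $k$ comparisons, is admissible with $s=0$. The argument for Theorem 1 of [1] gives
$$N_{\max}(k,0,\delta)\le k\left\lceil\frac{\ln(k/\delta)}{\min\{d(\beta,p),d(\beta,q)\}}\right\rceil.\tag{4}$$

Our algorithms use the bisection tree. A node is a dyadic interval $[a,c)$ of answers. Its *endpoints* are arms $a$ and $c$, and the *midpoint* of an internal node is arm $(a+c)/2$. A verdict "high" on the midpoint indicates the right child, and "low" indicates the left child. A verdict "low" on $a$, or "high" on $c$, *contradicts* the node. As in [2], an infinite chain of copies hangs below each leaf.

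The *sharp regime* means that $p,q$ are fixed, $s\to\infty$, $s/k\to0$ and $\delta\to0$.

## IV. Proposed PAC Solutions with Few Arms

The first algorithm is the walk of [2], with the recording of near-target arms used in [4]. Our change is to make it succeed in only $k+s$ steps. Set
$$f=\lfloor s/4\rfloor,\qquad n=\left\lceil\frac2{\epsilon^2}\Big(\ln\frac{6e(k+s)}{f+1}+\frac\ell{f+1}\Big)\right\rceil.$$

**Algorithm 1: Short Backtracking Search**

1. Start at the root and repeat Steps 2–4 for $k+s$ steps.
2. Pull both endpoints, and the midpoint if there is one, $n$ times each.
3. If an empirical mean is at distance less than $\epsilon/2$ from $\beta$, record one such arm and stay.
4. Otherwise call each arm high or low by comparing its empirical mean with $\beta$. Go to the parent if the node is contradicted, and to the indicated child or next copy if it is not.
5. If there are at least $2f+1$ records, output the median of the first $2f+1$. Otherwise output the left endpoint of the final node.

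**Theorem 1.** *For $k\ge1$, $s\ge0$ and $0<\delta<1$, Algorithm 1 is admissible and makes at most*
$$3(k+s)n=O\Big(\frac{k+s}{\epsilon^2}\Big[\ln\Big(2+\frac k{s+1}\Big)+\frac\ell{s+1}\Big]\Big)$$
*pulls.*

*Proof.* Endpoints are dummies or midpoints of ancestors, so each step pulls at most one new arm.

Call a step faulty if some empirical mean is off by at least $\epsilon/2$. By Hoeffding's inequality this has conditional probability at most $6e^{-n\epsilon^2/2}$. More than $f$ steps are faulty with probability at most
$$\binom{k+s}{f+1}\big(6e^{-n\epsilon^2/2}\big)^{f+1}\le\delta.$$
Assume that at most $f$ are.

An arm recorded in a non-faulty step has mean in $(q,p)$. Such arms form an interval, so the median of $2f+1$ records is one of them.

Suppose instead that there are at most $2f$ records. Let $i^*$ be the last arm with mean above $\beta$, which is a correct answer. Define progress as the depth of the deepest ancestor containing $i^*$, minus the distance to that ancestor. (A node counts as its own ancestor.) A recording step leaves progress unchanged. Any other step adds one if it is non-faulty, and subtracts at most one if it is faulty. The final progress is at least $k+s-4f\ge k$, so the output is $i^*$. ∎

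### A. Further Savings from Sequential Tests

Fix a small $\eta>0$, and put $p'=p-\eta$ and $q'=q+\eta$. Constants in $O(\eta)$ depend only on $p,q$. Other asymptotic terms in this section may also depend on $\eta$, which tends to zero last.

Call an arm *high* if its mean is at least $p'$, *low* if its mean is at most $q'$, and *central* otherwise. A *test of strength $x$* is Wald's test [10]. It pulls one arm until the log-likelihood ratio $S_t$ of $p'$ against $q'$ leaves $(-x,x)$, and says "high" if the exit is upward.

Let $c_0$ bound the increments of $S_t$ in absolute value, and put
$$D_+=(1-\eta)d(p',q'),\qquad D_-=(1-\eta)d(q',p').$$
The *price* of the test is $(x+c_0)/D_+$ on a high arm and $(x+c_0)/D_-$ on a low arm. Note that $1/D_++1/D_-=(1+O(\eta))H$.

**Lemma 1.** *On a non-central arm, a test of strength $x$ errs with probability at most $e^{-x}$. In any adaptive sequence of such tests, with probability at least $1-\delta/5$, the total number of pulls exceeds the total price by at most $O(1+\ell)$.*

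*Proof.* Consider a high arm; low arms are symmetric. The process $e^{-S_t}$ is a supermartingale, which gives the error bound.

For all small $\theta>0$, the process $e^{\theta(D_+t-S_t)}$ is also a supermartingale. This holds at mean $p'$ by expansion in $\theta$, and at larger means by monotonicity. The test ends with $S_t\le x+c_0$. Hence $\mathbb E\,e^{\theta_0(\text{pulls}-\text{price})}\le1$ for a constant $\theta_0>0$. Multiply these factors over the tests and apply the maximal inequality. ∎

Central arms can make tests slow or inconsistent. We deal with them afterwards by searching the arms already pulled, as is done for other purposes in [5], [8].

**Lemma 2 (audit).** *Given a set of at most $2k$ arms, $O(1+\ln k+\ell)$ pulls of these arms achieve the following with probability at least $1-\delta/5$. Any arm returned has mean in $(q,p)$, and an arm is returned if the set contains a central arm.*

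*Proof.* Run Algorithm 1 on the set, with tolerance $\epsilon-\eta$, failure probability $\delta/10$, and $s$ equal to the depth of its tree. If the set has a central arm, a correct pair contains one. Estimate both means of the pair with error below $\eta/2$, failing with probability at most $\delta/10$. Return an arm whose estimate lies in $(q+\eta/2,p-\eta/2)$, if there is one. ∎

Each search below is halted before it exceeds its cap on pulls or its limit on arms. We then audit the arms it pulled. If the audit returns an arm, that arm is the answer.

For the analysis, define the *cleaned channel* by raising every central mean to $p'$. Let $i^*$ be its last high arm, which is a correct answer for the original channel. Runs on the two channels can be coupled to agree until a central arm is pulled. So, unless the audit fails, either it returns a correct answer or the search ran exactly as on the cleaned channel.

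**Theorem 2.** *The upper bound in (3) holds.*

*Proof.* Bisect with $k$ tests of strength $x=\ln(5k/\delta)$. Cap the pulls at $k(x+c_0)/\min\{D_+,D_-\}$ plus the allowance in Lemma 1. On the cleaned channel, a wrong test and an overrun each have probability at most $\delta/5$. The allowance and the audit cost $o(kx)$. Let $\eta\to0$. ∎

### B. The Algorithm for a Fixed Budget

The two remaining algorithms use a random shift, as in [11]. Draw $U$ uniformly from $\{0,\dots,2^k-1\}$, relabel arm $j$ as $j+U$, and use the tree on $[0,2^{k+1})$. The shift is undone on output. The last $k$ bits of $i^*+U$ are then independent and fair. A node is *on the path* if it contains $i^*+U$.

Set
$$\lambda=\frac{\ln(5/\delta)}s+\sqrt{\ln(k/s)},\qquad x=\ln\frac ks+\lambda.$$
Tests of strength $x$ are *strong*, and tests of strength $\lambda$ are *weak*. The cap is $(1+C\eta)Hk(\frac12\ln\frac ks+\lambda)$, for a large enough $C=C(p,q)$.

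**Algorithm 2: Bisection with Retesting**

1. Start at the root and repeat Steps 2–4 for $t=k+1+3s$ rounds.
2. At an internal node, test the midpoint strongly and go to the indicated child. At a leaf or copy, go to the next copy.
3. Test weakly each endpoint of the new node that Step 2 did not test.
4. If the node is contradicted, repair: test both endpoints strongly, go to the parent if the node is contradicted, and repeat until a node passes.
5. Output the left endpoint of the final node.

**Theorem 3.** *In the sharp regime, $N_{\max}\le(1+o(1))Hk\big(\frac12\ln\frac ks+\frac\ell s\big)$.*

*Proof.* We study the unhalted walk on the cleaned channel. Let $X$ count all strong errors, together with the weak errors in rounds that start off the path.

*Arms and correctness.* A round that starts on the path and has no strong error ends at the next node of the path. Every round confirms both endpoints of the node where it ends. Hence a round that ends off the path contains a counted error, and at most $X$ rounds start off the path. A round pulls no new arm other than the midpoint of its starting node. So at most $k+1+X$ arms are pulled.

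Consider the depth of the deepest ancestor on the path. It rises by one in all but at most $2X$ rounds, and each unit drop needs its own strong error. It therefore ends at $t-3X$ or more. If $X<s$, the walk respects the arm limit, outputs $i^*$, and makes at most $3s$ upward moves.

*The tail of $X$.* Each repair iteration either ends a round or moves up. So there are at most $5t$ strong tests, and eventually $5t\le10k$. Up to the $s$-th counted error, at most $2s$ weak tests occur in rounds that start off the path. A union bound over the positions of the errors gives, eventually,
$$\mathbb P(X\ge s)\le\sum_{j=0}^s\binom{10k}{j}e^{-xj}\binom{2s}{s-j}e^{-\lambda(s-j)}\le4^se^{-\lambda s}\Big(1+\frac sk\Big)^{10k}\le\frac\delta5.$$

*Pulls.* Assume $X<s$. For each of the $k+1$ internal nodes on the path, mark one round in which its midpoint is judged correctly in Step 2. Steps 2 and 3 of that round test one high arm and one low arm. Their price is
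$$(\lambda+c_0)\Big(\frac1{D_+}+\frac1{D_-}\Big)+\frac{\ln(k/s)}{D_\pm},$$
where the sign is given by the corresponding bit of $i^*+U$.

The number of ones among the last $k$ bits is within $\eta k$ of $k/2$, except with probability $2e^{-2\eta^2k}$. If this bound exceeds $\delta/5$, then $\ell=\Omega(k)$. In that case $\ln(k/s)=o(\lambda)$, and the signs do not matter.

There are at most $4k$ weak tests. More than $\eta k$ of them err with probability at most $2^{4k}e^{-\lambda\eta k}$, which is eventually below $\delta/5$. A repair in a marked round needs a weak error. So there are otherwise at most $\eta k+6s$ repair iterations. These and the $3s$ unmarked rounds have total price $(O(\eta)+o(1))kx$.

The whole price is thus at most $(1+O(\eta)+o(1))Hk(\frac12\ln\frac ks+\lambda)$. By Lemma 1 the cap is not reached, except with probability $\delta/5$. Including the audit, we have excluded five events of probability at most $\delta/5$. The cost of the audit is negligible. Let $\eta\to0$. ∎

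### C. The Algorithm for Expected Cost

Algorithm 2 retests an endpoint in every round. The next algorithm avoids most retests, because later midpoint tests already give evidence about earlier endpoints. Set
$$y=\max\Big\{\ln\frac ks,\frac{2\ell}s\Big\},\quad x=\frac y{1-6\eta},\quad b=2\lceil\eta^{-2}\rceil,\quad M=\Big\lfloor\frac{(1-4\eta)s}b\Big\rfloor,\quad m_0=\Big\lfloor\frac{\eta s}b\Big\rfloor.$$
All tests have strength $x$. A *block* is $b$ levels of the shifted tree. The cap on the walk is $(1+C\eta)Hky/2$, for a large enough $C=C(p,q)$.

**Algorithm 3: Block Search with a Fallback**

1. Start at the root. Steps 2–4 form one *move*.
2. From the current node $v$, bisect $b$ times to reach a node $v'$. Let $h$ be the number of "high" verdicts.
3. If $h<b/2$, test the left endpoint of $v'$ another $b/2-h$ times. If $h>b/2$, test its right endpoint another $h-b/2$ times.
4. If no test in Step 3 contradicts $v'$, move *forward* to $v'$. Otherwise move *back* one block from $v$, staying put if $v$ is the root.
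5. Stop after $m_0$ back moves, at the cap, or at the *bottom*, where fewer than $b$ levels remain. Audit the arms pulled.
6. If the audit returns nothing, go up $M$ blocks, or to the root if it is nearer. Run Algorithm 1 on that node, treating its endpoints as dummies, with $\lfloor\eta s\rfloor$ spare arms and failure probability $\delta/5$.

**Theorem 4.** *In the sharp regime, $N_{\rm avg}\le(1+o(1))Hk\max\{\frac12\ln\frac ks,\frac\ell s\}$.*

*Proof.* *Arms.* A walk that ends $r$ blocks deep has begun at most $r+2m_0+1$ moves, each with at most $b$ new arms. Step 6 uses at most $k+1-(r-M)b+\eta s$ arms. The total is at most $k+1+b+(1-\eta)s$, which is eventually at most $k+s$.

*Correctness.* Work on the original channel. Call $[a,c)$ *invalid* if $\beta_a\le q$ or $\beta_c\ge p$. The root is valid, and descendants of invalid nodes are invalid. A correct answer for the subproblem on a valid node is correct for the whole problem.

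A forward move has at least $b/2$ verdicts of each kind, among at most $3b/2$ tests. From an invalid node, all verdicts of one kind are errors. Such a move therefore has conditional probability at most $2^{3b/2}e^{-xb/2}$.

If the node in Step 6 is invalid, the last $M$ completed moves all started at invalid nodes, and at least $M-m_0$ of them went forward. There are at most $k$ moves in all, so this has probability at most
$$k\,2^M\big(2^{3b/2}e^{-xb/2}\big)^{M-m_0}=\exp\big(-(1-5\eta-o(1))xs/2\big).$$
Here we used $x\to\infty$ and $\ln k\le x+\ln s$. Since $(1-6\eta)xs/2\ge\ell$, the bound is eventually below $\delta/5$. The total failure probability is at most $3\delta/5$.

*Pulls.* The audit costs $o(ky)$. By Theorem 1, Step 6 always costs $O(ky)$, and it costs $O(s+\ell)=o(ky)$ if the walk reached the bottom. It is therefore enough to show that, on the cleaned channel, the walk reaches the bottom with probability $1-o(1)$.

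Ignore the cap for now. There are at most $2k$ tests, so the expected number of errors is at most $2ke^{-x}=o(s)$. With probability $1-o(1)$, fewer than $m_0$ moves contain an error.

An error-free move goes forward along the path if it starts on the path, and goes back otherwise. Each error-free back move undoes an erroneous forward move. So there are fewer than $m_0$ back moves, and the walk reaches the bottom. Apart from one error-free move per block of the path, it makes at most $3m_0$ moves, of total price $O(sx)=o(ky)$.

An error-free move along a block with $h$ ones makes $\max\{h,b/2\}$ tests on high arms and $\max\{b-h,b/2\}$ on low arms. After the first block the values of $h$ are independent binomials, and $\mathbb E|h-b/2|\le\sqrt b/2\le\eta b/2$. By the law of large numbers, with probability $1-o(1)$ these moves make at most $(1+2\eta)k/2$ tests of each kind.

The total price is then at most $(1+O(\eta)+o(1))Hky/2$. By Lemma 1 the cap is reached with probability $o(1)$. Let $\eta\to0$. ∎

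## V. Limits on All Other Approaches

*Step channel $i$* has $\beta_j=p$ for $1\le j\le i$ and $\beta_j=q$ for $i<j\le K$. Its only correct answer is $i$. Fix an admissible algorithm with finite expected cost. Run it on step channel $I$, where $I$ is uniform on $\{0,\dots,K\}$.

We use the standard change of measure inequality [12, Lemma 1]. Take two channels with means $\beta_j$ and $\beta'_j$, an almost surely finite stopping time, and an event $G$ determined by that time. If $T_j$ counts the pulls of arm $j$ until then, the divergence between the two laws of the observations is
$$\sum_j\mathbb E[T_j]\,d(\beta_j,\beta'_j)\ \ge\ d\big(\mathbb P(G),\mathbb P'(G)\big)\ \ge\ \mathbb P(G)\ln\frac1{\mathbb P'(G)}-\ln2.\tag{5}$$

### A. Counting Wasted Arms

Let $A_1,A_2,\dots$ be the distinct arms in order of first pull. *Stage $m$* runs from the first pull of $A_m$ until the algorithm selects $A_{m+1}$ or stops. After it stops, we fill the sequence up to $k+s$ with dummy arms and empty stages.

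Let $C_m$ be the interval of answers $i$ with $\mathbf 1\{A_j\le i\}=\mathbf 1\{A_j\le I\}$ for all $j\le m$. Let $\mathcal F_m$ be generated by the random seed, the observations through stage $m$, and $C_m$. All members of $C_m$ give these observations the same likelihood, so $I$ is uniform on $C_m$ given $\mathcal F_m$.

The arm $A_m$ is $\mathcal F_{m-1}$-measurable. Put $u_m=\mathbb P(A_m\le I\mid\mathcal F_{m-1})$, and call stage $m$ a *miss* if $u_m\in\{0,1\}$. In the spirit of the volume bound of [9], define the *waste*
$$W_m=m-k+\log_2|C_m|,\qquad W_0=0.$$

**Lemma 3.**

*(a) The increment $W_m-W_{m-1}$ is at most $1$, and equals $1$ at a miss. Its conditional mean is $1-h_2(u_m)\ge2(u_m-\frac12)^2$, where $h_2$ is binary entropy in bits.*

*(b) The process $2^{-W_m}$ is a supermartingale.*

*(c) For every stopping time $\tau\le k+s$, $\mathbb P(\text{correct}\mid\mathcal F_\tau)\le2^{s-W_\tau}$. In particular,*
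$$\mathbb P\big(\max_{m\le k+s}W_m\ge s+1\big)\le2\delta.\tag{6}$$

*Proof.* The increment is $\log_2(2u_m)$ with probability $u_m$, and $\log_2(2(1-u_m))$ otherwise. This gives (b) and, with Pinsker's inequality, (a). The output is $\mathcal F_{k+s}$-measurable, so it is correct with conditional probability at most $1/|C_{k+s}|=2^{s-W_{k+s}}$. Optional stopping gives (c). ∎

### B. Many Short Detours

The choice of $A_{m+1}$ amounts to a verdict on $A_m$, and only about $s$ of these verdicts may be wrong.

**Theorem 5.** *Let $\sigma=s+5\delta$ and $B=(\frac12-\delta)(k-1)-\sqrt{2k\sigma}-\sigma$. If $B\ge4\sigma$, then*
$$N_{\rm avg}\ge H\Big(B\ln\frac B{4\sigma}-k\Big).$$

*Proof.* Let $\tau$ be the first $m$ with $W_m\ge s+1$, or $k+s$ if there is none. Then $W_\tau<s+2$. Since $1-2^{-v}\ge v/3$ on $[0,2]$, Lemma 3(c) gives $\mathbb E(W_\tau-s)_+\le3\delta$. Hence
$$\mathbb E\sum_{m\le\tau}\big(1-h_2(u_m)\big)=\mathbb E\,W_\tau\le s+3\delta.\tag{7}$$

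Sums below run over $1\le m\le k-1$. Let $z_m$ be the probability, given $\mathcal F_{m-1}$, that stage $m+1$ is a miss. Misses up to $\tau$ are bounded by (7), and $\mathbb P(\tau\le k-1)\le2\delta$ by (6). So
$$\sum_m\mathbb E[\mathbf 1\{m\le\tau\}z_m]\le\sigma.$$

Let $\chi_m=\mathbf 1\{m\le\tau,\ \frac14\le u_m\le\frac34\}$, and condition on $\mathcal F_{m-1}$ with $\chi_m=1$. During stage $m$, the cases $A_m\le I$ and $A_m>I$ differ only in the mean of $A_m$. Call their laws $\mathbb P_1$ and $\mathbb P_0$, and let $G=\{A_{m+1}>A_m\}$.

Stage $m+1$ is a miss on $G^c$ in the first case, and on $G$ in the second. Thus $\mathbb P_0(G)\le4z_m$ and $g_m:=u_m\mathbb P_1(G)\ge u_m-z_m$.

Let $T^+$ count the pulls of arms $j\le I$, and put $B'=\sum_m\mathbb E[\chi_mg_m]$. By (5) and Jensen's inequality,
$$d(p,q)\,\mathbb E\,T^+\ge\sum_m\mathbb E\Big[\chi_mg_m\ln\frac1{4z_m}\Big]-k\ge B'\ln\frac{B'}{4\sigma}-k.$$
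Moreover,
$$\chi_mg_m\ge\mathbf 1\{m\le\tau\}\big(\tfrac12-2|u_m-\tfrac12|-z_m\big).$$
Summing and using (6), (7) and Cauchy–Schwarz gives $B'\ge B$. The same argument bounds the pulls of arms $j>I$, with $d(q,p)$ in place of $d(p,q)$. Add the two bounds. ∎

### C. One Long Detour

Every window of slightly more than $s$ stages must gather about $\ell$ nats of evidence on each side of the crossing.

**Theorem 6.** *Let $0<\eta<\frac14$, and let the positive integer $w$ satisfy $(w+1)2^{s+1-w}\le\eta^3$. Then*
$$N_{\rm avg}\ge H\Big\lfloor\frac{k+s}w\Big\rfloor\Big((1-4\eta)\ln\frac\eta{2\delta}-\ln2\Big).$$

*Proof.* We may assume $\eta>2\delta$. Consider the window of stages $m+1,\dots,m+w$, where $m+w\le k+s$. Its new arms cut $C_m$ into at most $w+1$ intervals. Call an answer in $C_m$ *stranded* if its interval has size at least $2^{k+s+1-m-w}$.

If $I$ is stranded, then $W_{m+w}\ge s+1$. By (6) this has probability at most $2\delta$. On the other hand, whatever happens in the window, at most $\eta^32^{k-m}$ members of $C_m$ are not stranded.

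Let $\Gamma$ be the event that $|C_m|\ge\eta2^{k-m}$ and at least $\eta|C_m|$ members of $C_m$ lie below $I$. The first condition fails with probability at most $\eta$, by Lemma 3(b). When it holds, $|C_m|\ge\eta2^{w-s}\ge\eta^{-2}$, so the second fails with conditional probability at most $\eta+1/|C_m|\le2\eta$. Thus $\mathbb P(\Gamma)\ge1-3\eta$.

On $\Gamma$, draw $J$ uniformly from the members of $C_m$ below $I$. Off $\Gamma$, put $J=I$. Let $\mathbb Q$ be the law of the same experiment with the window generated by step channel $J$. Let $G=\Gamma\cap\{J\text{ is stranded}\}$.

Under $\mathbb P$, the draw of $J$ is independent of the window given $\mathcal F_m$ and $I$. Hence $\mathbb P(G)\ge(1-3\eta)(1-\eta)\ge1-4\eta$.

Given $\mathcal F_m$, each event $\Gamma\cap\{J=j\}$ has probability at most $1/(\eta|C_m|)$, which is $1/\eta$ times that of $\{I=j\}$. Hence $\mathbb Q(G)\le2\delta/\eta$.

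The two channels differ only on the arms in $(J,I]$. By the chain rule and the data processing inequality used in (5),
$$d(p,q)\,\mathbb E[\text{pulls of arms }j\le I\text{ in the window}]\ge(1-4\eta)\ln\frac\eta{2\delta}-\ln2.$$
Drawing $J$ above $I$ gives the bound for the other arms, with $d(q,p)$. Add the two bounds and sum over disjoint windows. ∎

### D. A Fixed Budget Pays for Both

We first show what it costs to make detours of every bounded length unlikely. Fix $0<\gamma<\frac1{10}$, and put
$$R=\lfloor1/\gamma\rfloor,\qquad\mathcal V=\{\gamma^2\}\cup\{r-2\gamma:\ r=1,\dots,R\}.$$
An *epoch* is a set of $n$ consecutive stages. Condition on $\mathcal F_m$ at its start, renumber its stages $1,\dots,n$, and let $V_j$ be the change in waste over its first $j$ stages. Call the epoch *safe* if
$$\mathbb P\big(\max_{j\le n}V_j\ge v\big)\le e^{-\lambda v}\qquad\text{for all }v\in\mathcal V.\tag{8}$$

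**Lemma 4.** *Suppose that $n$ and $\lambda$ exceed a threshold depending only on $\gamma,p,q$. Then the conditional expected number of pulls in a safe epoch is at least*
$$(1-O(\gamma))\,Hn\big(\tfrac12\ln n+\lambda\big),$$
*where the constant in $O(\gamma)$ is universal.*

*Proof.* Here $o(\cdot)$ refers to $n,\lambda\to\infty$, uniformly in the conditioning.

*Step 1: most splits are nearly even.* Let $\rho$ be the first $j\le n$ with $V_j\notin(-\gamma,\gamma^2)$, and $\rho=\infty$ if there is none. No stage before $\rho$ is a miss. An upward exit has probability $o(1)$ by (8). By Lemma 3(b),
$$2^\gamma\,\mathbb P(\text{downward exit})+2^{-\gamma^2}\mathbb P(\rho>n)\le1.$$
It follows that $\mathbb P(\rho\le n)\le\gamma+o(1)$. Since $V_{\rho\wedge n}\le2$, Lemma 3(a) and Cauchy–Schwarz give
$$\mathbb E\sum_{j\le\rho\wedge n}|u_j-\tfrac12|\le\sqrt n.\tag{9}$$

*Step 2: how long an arm remains an endpoint.* For $1\le m\le n-R$ and $1\le r\le R$, let
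$$E_{m,r}=\{\rho>m+r,\ \ A_m\le I,\ \ A_{m+1},\dots,A_{m+r-1}>I,\ \ A_{m+r}\le I\}.$$
On this event $A_m$ is the left endpoint of $C_j$ for exactly $r$ stages. Stage $m+r$ is not a miss, so $A_{m+r}>A_m$.

Put $\xi_j=\mathbb E[\mathbf 1\{j\le\rho\}|u_j-\frac12|]+\mathbb P(\rho=j)$. Revealing the $r+1$ sides one at a time gives
$$\mathbb P(E_{m,r})\ge2^{-r-1}\mathbb P(\rho\ge m)-\sum_{j=m}^{m+r}\xi_j.$$
By (9), $\sum_j\xi_j\le\sqrt n+1$. Therefore
$$\sum_m\mathbb P(E_{m,r})\ge(1-\gamma-o(1))\,n\,2^{-r-1}.\tag{10}$$

*Step 3: the corresponding detours are rare.* Let $\Gamma_m=\{\rho\ge m,\ |u_m-\frac12|\le\gamma/4\}$, which is $\mathcal F_{m-1}$-measurable, and let
$$E'_{m,r}=\Gamma_m\cap\{I<A_m\}\cap\{A_{m+1},\dots,A_{m+r}>A_m\}.$$
On this event $V_m\ge-\gamma+\log_2(1-\gamma/2)\ge-2\gamma$, and the next $r$ stages are misses. Stage $m+1$ is the first miss of the epoch, so these events are disjoint for different $m$. By (8),
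$$\sum_m\mathbb P(E'_{m,r})\le e^{-\lambda(r-2\gamma)}.\tag{11}$$

*Step 4: only pulls of $A_m$ tell the two events apart.* Let $T_{m,r}$ count the pulls of $A_m$ in stages $m,\dots,m+r-1$. Put
$$\Lambda_r=\ln n+\lambda r,\qquad t_r=\frac{(1-3\gamma)\Lambda_r}{d(p,q)}.$$
Condition on $\mathcal F_{m-1}$ within $\Gamma_m$. Both $A_m$ and $A_m-1$ belong to $C_{m-1}$. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the continuation under these two step channels, which differ only at arm $A_m$. The event
$$G=\{A_{m+1},\dots,A_{m+r}>A_m,\ \ T_{m,r}\le t_r\}$$
is determined by stages $m,\dots,m+r-1$.

On $E_{m,r}$, every arm pulled in these stages has the same mean under $I$ as under $\mathbb P_1$. On $G\cap\{I<A_m\}$, the same holds with $\mathbb P_0$. Consequently
$$\mathbb P(E_{m,r},\,T_{m,r}\le t_r\mid\mathcal F_{m-1})\le\mathbb P_1(G),\qquad\mathbb P(E'_{m,r}\mid\mathcal F_{m-1})\ge\tfrac14\mathbb P_0(G).$$

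Under $\mathbb P_1$, the log-likelihood ratio of the pulls of $A_m$ has drift $d(p,q)$. By Kolmogorov's inequality, it exceeds $(1-2\gamma)\Lambda_r$ within $t_r$ pulls with probability $o(1)$. Thus
$$\mathbb P_1(G)\le e^{(1-2\gamma)\Lambda_r}\,\mathbb P_0(G)+o(1).$$
By (9), $\sum_m\mathbb P(E_{m,r}\setminus\Gamma_m)=o(n)$. Together with (11), this gives
$$\sum_m\mathbb P(E_{m,r},\,T_{m,r}\le t_r)\le4n^{1-2\gamma}+o(n)=o(n).$$

*Step 5: summing.* Different $m$ refer to different arms, and for fixed $m$ the events $E_{m,r}$ are disjoint. By (10), the expected number of pulls of arms $j\le I$ is at least
$$(1-\gamma-o(1))\,n\sum_{r=1}^R2^{-r-1}t_r\ \ge\ (1-O(\gamma))\,\frac{n(\frac12\ln n+\lambda)}{d(p,q)}.$$
Here we used $\sum_{r\ge1}2^{-r-1}=\frac12$ and $\sum_{r\ge1}r2^{-r-1}=1$, whose tails beyond $R$ are $O(\gamma)$. The mirror argument bounds the pulls of arms $j>I$, with $d(q,p)$. ∎

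**Theorem 7.** *In the sharp regime, $N_{\max}\ge(1-o(1))Hk\big(\frac12\ln\frac ks+\frac\ell s\big)$.*

*Proof.* If $\ell/s$ stays bounded, the claim follows from Theorem 5. Passing to subsequences, we may assume $\ell/s\to\infty$.

Suppose the algorithm always makes at most $N$ pulls. Set $\lambda=(1-\gamma)\ell/s$ and $n=\lfloor\gamma^3k/s\rfloor$. Consider the first $M=\lfloor k/n\rfloor$ disjoint epochs.

We define a new law $\widetilde{\mathbb P}$ by forcing detours in unsafe epochs. Keep a total $Z$, initially zero. Suppose an epoch is unsafe and $Z<s+\sqrt s$. Take the least $v\in\mathcal V$ that violates (8), condition the epoch on $\{\max_jV_j\ge v\}$, and add $v$ to $Z$. All other epochs keep their original conditional law. Each conditioning multiplies the density by at most $e^{\lambda v}$, so
$$\frac{d\widetilde{\mathbb P}}{d\mathbb P}\le e^{\lambda(s+\sqrt s+1/\gamma)}=e^{(1-\gamma+o(1))\ell}.$$
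By (6), $\widetilde{\mathbb P}(\max_mW_m\ge s+1)=o(1)$.

In a conditioned epoch, call the stages *forced* up to and including the first with $V_j\ge v$. Whether a stage is forced is known before it starts, and unforced stages keep their original conditional law. Let $Y_m$ sum the increments of $W$ over the unforced stages up to $m$. By Lemma 3(b), $2^{-Y_m}$ is a $\widetilde{\mathbb P}$-supermartingale. So, with probability at least $1-2^{1-\sqrt s}$, we have $Y_m>1-\sqrt s$ for all $m$.

On that event, if $Z$ reaches $s+\sqrt s$, then $W$ reaches $s+1$. Hence $Z$ stays below $s+\sqrt s$ with $\widetilde{\mathbb P}$-probability $1-o(1)$. In that case every unsafe epoch added at least $\gamma^2$ to $Z$. At most $(s+\sqrt s)/\gamma^2$ epochs are then unsafe, and this is eventually at most $2\gamma M$.

The budget holds on every run, so it also holds under $\widetilde{\mathbb P}$. Safe epochs keep their conditional law, and Lemma 4 gives
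$$N\ge\widetilde{\mathbb E}\,T\ge(1-O(\gamma)-o(1))\,HMn\big(\tfrac12\ln n+\lambda\big).$$
Finally, $Mn\sim k$ and $\ln n\sim\ln(k/s)$. Let $\gamma\to0$. ∎

## VI. Results and Comparison

**Proof of (1).** The upper bound is Theorem 1. For the lower bound, we first recall two classical estimates.

Applying (5) to step channels $0$ and $1$, in both directions, gives $N_{\rm avg}\ge\frac H2\,d(1-\delta,\delta)$. Also, each pull carries at most $\min\{d(p,q),d(q,p)\}\le2/H$ nats about $I$. Fano's inequality therefore gives $N_{\rm avg}\ge\frac H2((1-\delta)k-1)\ln2$. Together these give $N_{\rm avg}=\Omega(H(k+\ell))$.

This covers both terms of $\Psi$ when $k/(s+1)$ is bounded, and the second term when $\ell$ is bounded. When $k/(s+1)$ exceeds a large universal constant, Theorem 5 gives the first term. If $\ell$ is also large, Theorem 6 with $\eta=\frac18$ and $w=O(s+1)$ gives the second. ∎

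**Proof of (2) and (3).** The upper bounds are Theorems 2–4. In both regimes, Theorem 5 has $B\sim k/2$ and gives
$$N_{\rm avg}\ge(1-o(1))\frac{Hk}2\ln\frac k{s+5\delta}.$$
This proves the lower bound in (3), and the first term of the maximum in (2).

In the sharp regime, Theorem 6 allows $w\sim s$ for each fixed $\eta$. Letting $\eta\to0$ gives the second term of the maximum. Theorem 7 gives the sum. ∎

For fixed $p,q$, the bounds (1) have three consequences for PBS.

- With no spare arms, (4) is optimal up to a constant factor, for every $\delta\le\frac14$.
- For fixed $\delta\le\frac14$ and fixed $a<1$, even $k^a$ spare arms leave the cost at order $k\ln k$.
- The cost $O(k+\ell)$ is attainable only with $\Omega(k)$ spare arms.

Table I evaluates the leading terms at $\beta=0.9$ and $\epsilon=0.05$, the values used in [1]. Here $1/d(p,q)\approx19.7$ and $1/d(q,p)\approx14.2$. The entries are limits as $k\to\infty$ and $\delta\to0$. They are not predictions for the small offset ranges of LTE.

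**Table I: Leading terms of the number of pulls**

| Scheme | Expected cost | Fixed budget |
|---|---|---|
| PBS, from (4) | $91.8\,k\ln(k/\delta)$ | $91.8\,k\ln(k/\delta)$ |
| Optimal, $s=0$ | $17.0$ to $19.7$ times $k\ln(k/\delta)$ | $17.0$ to $19.7$ times $k\ln(k/\delta)$ |
| Optimal, $s=\sqrt k$, $\delta=1/k$ | $8.5\,k\ln k$ | $8.5\,k\ln k$ |
| Optimal, $s=\sqrt k$, $\ell=\frac14\sqrt k\ln k$ | $8.5\,k\ln k$ | $17.0\,k\ln k$ |

Without spare arms, the best possible gain over (4) is thus a factor between about $4.7$ and $5.4$. For fixed $\beta$, both ends of this range tend to $4$ as $\epsilon\to0$. The last row shows the largest gap that (2) allows between the two costs.

**Returning a single arm.** The guarantee in [1] is phrased as returning one near-target arm, assuming that one exists. Our fixed-budget lower bounds carry over at the cost of one arm.

Suppose an algorithm uses at most $k+s\le2k$ arms and $N$ pulls. Suppose also that it returns an arm with mean in $(q,p)$ with probability at least $1-\delta$ whenever there is one. Changing only the mean of arm $i$ to $\beta$ turns step channel $i$ into a channel whose only such arm is $i$. The same is true of arm $i+1$.

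By coupling, on step channel $i$ each of these two arms, unless it is a dummy, is pulled or returned with probability at least $1-\delta$. Running Algorithm 1 on the pulled and returned arms then finds $i$. Hence, for fixed $p,q$ and $\delta\le\frac1{12}$,
$$N\ge N_{\max}(k,s+1,3\delta)-O(\ln k+\ell).$$

## VII. Conclusions and Future Work

The extra logarithm in PBS, and its product of $k$ with $\ln(1/\delta)$, are both forced by its use of only $k$ arms. For a fixed target and tolerance and $\delta\le\frac14$, we found the order of the saving from any $s\le k$ spare arms. In the sharp regime we found the leading constants, which show that a fixed budget can cost twice the optimal expected number of pulls.

The leading constants remain open for bounded $s\ge1$ and for $s$ proportional to $k$. At $s=0$, the two constants in (3) agree when $\beta=\frac12$ and leave a gap otherwise. Our lower bounds also apply to algorithms that change arms at most $k+s-1$ times. Our algorithms revisit arms, so the optimal trade-off under that stricter limit is a separate question.

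## References

[1] Saishankar K. P. and S. Kalyani, "Reinforcement learning techniques for Outer Loop Link Adaptation in 4G/5G systems," arXiv:1708.00994, 2017.

[2] U. Feige, P. Raghavan, D. Peleg and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, 1994.

[3] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," in *Proc. SODA*, 2007.

[4] J. Cheshire, P. Ménard and A. Carpentier, "The influence of shape constraints on the thresholding bandit problem," arXiv:2006.10006, 2020.

[5] L. Gretta and E. Price, "Sharp noisy binary search with monotonic probabilities," arXiv:2311.00840, 2023.

[6] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Inf. Transm.*, vol. 10, 1974.

[7] Y. Gu and Y. Xu, "Optimal bounds for noisy sorting," arXiv:2302.12440, 2023.

[8] D. Dereniowski, A. Łukasiewicz and P. Uznański, "Noisy (binary) searching: simple, fast and correct," arXiv:2107.05753, 2021.

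[9] R. L. Rivest, A. R. Meyer, D. J. Kleitman, K. Winklmann and J. Spencer, "Coping with errors in binary search procedures," *J. Comput. Syst. Sci.*, vol. 20, 1980.

[10] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, 1945.

[11] M. Ben-Or and A. Hassidim, "The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well)," in *Proc. FOCS*, 2008.

[12] E. Kaufmann, O. Cappé and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, 2016.
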